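# Normal Half-Sample Histograms Certify Asymptotic Normality and the Multiplier Bootstrap for Stable Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplier bootstrap (MB) is usually justified by an influence function representation and an entropy condition. We show that a check on the data can replace both. The sample is split into pairs, random signs select one member of each pair, and the estimator is recomputed. The estimator and the data generating process may change with the sample size. We assume that the estimator is tight and nondegenerate at some rate, and that no single observation dominates the resulting histogram.

First, if this histogram is asymptotically normal with probability bounded away from zero, then it is so with probability tending to one, and the estimator is asymptotically normal about its median. If the estimator is also insensitive to replacing a small fraction of the data, then an MB based on the same signs is consistent for the average of the two half-sample estimates. Second, we extend the result to function-valued estimators, whose equicontinuity is also inferred from the half-samples. Last, we verify the maintained assumptions of this extension for bounded Lipschitz two-step estimators with a Nadaraya–Watson first step, at every bandwidth.

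**JEL classification:** C12, C14, C15

**Keywords:** Bootstrap Diagnostic, Empirical Process, Half-Sampling, Multiplier Bootstrap, Zero–One Law.

## 1 Introduction

The multiplier bootstrap (MB) is a standard way to obtain critical values for statistics built from empirical processes; see Section 2.9 of van der Vaart and Wellner (1996, VW hereafter). Hsu (2016) proves its validity when the data generating process (DGP) drifts with the sample size, as the study of uniform size and local power requires. He covers empirical processes, multi-step estimators and kernel estimators. In each case the user must supply an asymptotically linear representation and verify that the influence functions are manageable.

Under drift, these conditions can fail in ways that the user does not know about. A denominator may be close to zero, a parameter may be close to a kink, or a first step may be noisy enough for higher-order terms to matter, as in Cattaneo and Jansson (2018). The MB gives no warning, because with normal multipliers its output is always normal.

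A common safeguard is to recompute the estimator on resamples and see whether the histogram looks normal. It is not clear why this should work. The histogram describes one sample, while validity concerns repeated samples. Its variance could change from sample to sample, and its center could have a non-normal distribution.

We prove that the safeguard does work for paired half-samples. We consider three cases.

- **Scalar estimators.** Suppose that the estimator is tight and nondegenerate at some rate and that no observation dominates the histogram. If the histogram is asymptotically normal with non-vanishing probability, then the estimator is asymptotically normal about its median. Under a further stability condition, a sign MB is consistent for the average of the two half-sample estimates. The probability of passing the check and then reporting an interval that misses the median is therefore asymptotically at most the nominal level.
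- **Function-valued estimators with estimation effects.** Under the corresponding assumptions, a functional central limit theorem and MB validity follow from normality and equicontinuity of the half-sample process. Neither linearity nor manageability is assumed.
- **Two-step kernel estimators.** We verify the maintained assumptions for bounded Lipschitz scores, with no restriction on the bandwidth, the covariate distribution or the size of the index class.

The main tool is a zero–one law: a polynomial identity that the limiting histogram satisfies with positive probability holds almost surely. We then show that a histogram that is always normal has a nonrandom variance. Finally, an argument with entire functions forces its center to be normal.

The closest earlier work is on bootstrap diagnostics. Beran (1997) diagnoses bootstrap success in locally asymptotically normal parametric models. Angelini, Cavaliere and Fanelli (2022) and Cavaliere, Fanelli and Georgiev (2025) test bootstrap draws for normality and study what the test detects in particular irregular models. The idea of the diagnostic is theirs and that of earlier practice. Our contribution is that, under our assumptions, no failure of asymptotic normality escapes it, whatever the model or estimator.

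Giné and Zinn (1990) and Mammen (1992) derive Gaussian limits from bootstrap convergence or consistency. Their results concern linear statistics, and their premise is that the bootstrap law is close to a fixed or correct law, which one sample cannot reveal.

Paired half-samples go back to McCarthy (1969), and Wu (1990) studies subsample histograms of regular statistics. Wang and Lindsay (2014) and Xu, Zhu and Shao (2022) use disjoint subsamples to estimate variances of U-statistics. Recent resampling results for multi-step estimators start from asymptotic linearity (Lin and Han, 2026; Li, Ertefaie and van der Laan, 2026) or from structural conditions that yield normality (Fava, 2026). Here normality is inferred from the resamples.

The results have limits. They are asymptotic and give no rate. They concern paired half-samples and not Efron's bootstrap. They do not detect bias, and the method requires recomputing the estimator.

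Section 2 treats scalar estimators, Section 3 processes with estimation effects, and Section 4 kernel estimators. Section 5 concludes. Proofs are in the Appendix.

## 2 Half-Sample Histograms and the Multiplier Bootstrap

Let $n=2m$ and arrange the observations in pairs $(W_i^{+},W_i^{-})$, $i\le m$. For $u\in\{-1,1\}^m$, let $W^u=(W_1^{u_1},\dots,W_m^{u_m})$. Let $\hat\theta(u)$ be an estimator computed from $W^u$. It can be any measurable real function of $m$ observations, and it may depend on $n$.

Write $\mathbf 1=(1,\dots,1)$, let $\theta_n$ be a median of $\hat\theta(\mathbf 1)$, and put
$$T_n(u)=r_n\big(\hat\theta(u)-\theta_n\big)$$
for constants $r_n>0$. The user does not need to know $r_n$.

Let $U=(U_1,\dots,U_m)$ be independent uniform signs, independent of the data. We write $E_u$ and $P_u$ for expectation and probability given the data. The *half-sample histogram* $Q_n$ is the conditional law of $T_n(U)$. With $F_0$ the standard normal distribution function, its distance from normality is
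$$\kappa_n=\inf_{a\in\mathbb R,\ b>0}\ \sup_x\Big|P_u\big(\hat\theta(U)\le x\big)-F_0\Big(\frac{x-a}{b}\Big)\Big|.$$

The point estimator is $\bar\theta_n=(\hat\theta(\mathbf 1)+\hat\theta(-\mathbf 1))/2$, which uses all $n$ observations. Its normalized error and the MB statistic are
$$\widehat\Phi_n=r_n(\bar\theta_n-\theta_n),\qquad \widehat\Phi_n^u=\frac{T_n(U)-T_n(-U)}{2}.\tag{2.1}$$
If $\hat\theta$ is the mean of $q(W)$, then $\bar\theta_n$ is the full-sample mean and $\widehat\Phi^u_n=(r_n/n)\sum_iU_i\big(q(W_i^+)-q(W_i^-)\big)$. So (2.1) extends the usual MB to estimators that have no influence function.

Let $BL_1$ be the real functions that are bounded by one and have Lipschitz constant at most one. The largest effect of one pair on the histogram is
$$\iota_n=\max_{i\le m}\ \sup_{g\in BL_1}\big|E_u[U_i\,g(T_n(U))]\big|.\tag{2.2}$$

**Assumption 2.1** *Assume that*

*(i) the $2m$ observations are independent, and the two members of a pair have the same law, which may depend on $n$ and on the pair;*

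*(ii) $T_n(\mathbf 1)$ is tight, and none of its subsequential limit laws is a point mass;*

*(iii) $\iota_n\xrightarrow{p}0$.*

**Assumption 2.2** *Let $U^{[s]}$ have independent entries that equal $-1$ with probability $s$ and $1$ otherwise. Assume that*
$$\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ E\min\big\{1,\ |T_n(\mathbf 1)-T_n(U^{[s]})|\big\}=0.$$

Lemma 3.1 below gives simple sufficient conditions. They cover many estimators with non-normal limits.

**Theorem 2.1** *Suppose that Assumption 2.1 holds and that*
$$\liminf_{n\to\infty}P(\kappa_n\le\delta_n)>0\quad\text{for some }\delta_n\to0.\tag{2.3}$$
*Then*

*(i) $\kappa_n\xrightarrow{p}0$;*

*(ii) $T_n(\mathbf 1)/s_n\Rightarrow N(0,1)$ and $\widehat\Phi_n/s_n\Rightarrow N(0,1/2)$, for constants $s_n$ bounded away from zero and infinity;*

*(iii) if Assumption 2.2 also holds, $\sup_x\big|P_u(\widehat\Phi^u_n\le x)-P(\widehat\Phi_n\le x)\big|\xrightarrow{p}0$.*

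For $\alpha\in(0,1)$, let $\hat c_n$ be the conditional $(1-\alpha)$-quantile of $|\hat\theta(U)-\hat\theta(-U)|/2$. The next result does not assume (2.3).

**Corollary 2.1** *Under Assumptions 2.1 and 2.2, for every sequence $\delta_n\to0$,*
$$\limsup_{n\to\infty}P\big(\kappa_n\le\delta_n\ \text{ and }\ |\bar\theta_n-\theta_n|>\hat c_n\big)\le\alpha .$$

**Remarks:**

1. Condition (2.3) allows the mean and variance of the fitted normal law to depend on the data in any way. The theorem derives their sampling behavior.

2. If $T_n(\mathbf 1)$ has a non-normal limit, the theorem applied along subsequences shows that $\kappa_n$ is bounded away from zero in probability.

3. The check passes when it should. Suppose that $T_n(U^1),\dots,T_n(U^k)$ are jointly asymptotically normal for every $k$, where the $U^j$ are independent sign vectors. An exchangeable Gaussian sequence is conditionally i.i.d. normal, so every limit of $Q_n$ is normal. It is nondegenerate by Proposition A.1, and $\kappa_n\xrightarrow{p}0$. The check then passes with probability tending to one if $\delta_n\to0$ slowly enough.

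4. The interval covers the median $\theta_n$. It covers a structural parameter if the median bias is $o(r_n^{-1})$.

5. The check must be applied to $\hat\theta(U)$ and not to $\widehat\Phi^u_n$. Let $\hat\theta$ be the squared mean of standard normal data and let $r_n=m$. The normalized half-sample means are $A\pm B(U)$, where $A$ is fixed by the data. Then $\widehat\Phi^u_n=2AB(U)$ is conditionally asymptotically normal, but its variance is random and the MB fails.

6. Assumption 2.1(iii) cannot be dropped. Let each observation be standard normal plus an independent jump of size $\sqrt m$ that occurs with probability $1/m$, and let $\hat\theta$ be the mean. With probability tending to $e^{-2}$ there is no jump, and on that event the histogram is asymptotically normal. The limit of $\sqrt m\,\hat\theta$ is normal plus Poisson.

7. Assumption 2.2 cannot be dropped from part (iii). Take uniform data on $[0,1]$ and $\hat\theta=F_0^{-1}(\sum_iW_i \bmod 1)$. Assumption 2.1 holds and $Q_n$ tends to $N(0,1)$. Given the data, however, $\hat\theta(-U)$ is a function of $\hat\theta(U)$. The limiting law of $\widehat\Phi_n^u$ depends on the sum of all observations modulo one.

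## 3 Processes with Estimation Effects

Now let $\hat\theta(u)$ take values in $\ell^\infty(\mathcal T)$ with the supremum norm $\|\cdot\|$. Any first steps are recomputed on each half-sample, so their effects are included in $\hat\theta(u)$. The index set $\mathcal T$ is totally bounded under a semimetric $\rho$. We take it to be countable to avoid measurability issues.

Let $\theta_n(t)$ be a median of $\hat\theta(\mathbf 1)(t)$. Define $T_n$, $\widehat\Phi_n$, $\widehat\Phi^u_n$ and $\iota_n$ as before, with $BL_1$ taken on $\ell^\infty(\mathcal T)$. Let $\omega(x,\delta)=\sup_{\rho(s,t)\le\delta}|x(s)-x(t)|$, and let $\mathcal N$ be the set of normal laws on $\mathbb R$, including point masses. As in Hsu (2016), $\overset{p}{\Rightarrow}$ denotes conditional weak convergence in probability.

**Assumption 3.1** *Assume that*

*(i) Assumptions 2.1(i) and 2.1(iii) hold;*

*(ii) for each $t$, the coordinate $T_n(\mathbf 1)(t)$ is tight and satisfies Assumption 2.2.*

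**Theorem 3.1** *Suppose that Assumption 3.1 holds. Let $A_n$ be events determined by the data with $\liminf P(A_n)>0$, such that*

*(a) for each finite linear combination of coordinates of $T_n(U)$, the Lévy distance from its conditional law to $\mathcal N$, multiplied by $1_{A_n}$, tends to zero in probability;*

*(b) for each $\delta_n\downarrow0$, $\ 1_{A_n}E_u\min\{1,\omega(T_n(U)-T_n(U'),\delta_n)\}\xrightarrow{p}0$, where $U'$ is an independent copy of $U$.*

*Then every subsequence has a further subsequence along which $\widehat\Phi_n\Rightarrow\Phi$ and $\widehat\Phi^u_n\overset{p}{\Rightarrow}\Phi$, for the same tight mean zero Gaussian process $\Phi$.*

Conditions (a) and (b) concern only the distribution of the recomputed estimates given the data. The next lemma verifies the maintained assumption. Let $\Delta_i$ be the change in $T_n(\mathbf 1)$ when $W_i^+$ is replaced by $W_i^-$.

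**Lemma 3.1** *Suppose that Assumption 2.1(i) holds.*

*(i) Assumption 3.1 holds if $\sum_iE\|\Delta_i\|^2=O(1)$ and $\sum_iE\|\Delta_i\|^{2+\delta}\to0$ for some $\delta>0$.*

*(ii) Assumption 3.1 is preserved when a statistic of the half-sample that is $o_p(1)$ in norm is added to $T_n$.*

*(iii) Let $\xi_n$ be a statistic of fixed finite dimension that satisfies Assumption 3.1 in place of $T_n$. If $\xi_n\Rightarrow\xi$ and $\psi$ is a measurable real function that is almost surely continuous at $\xi$, then $\psi(\xi_n)$ satisfies Assumption 3.1.*

**Example 3.1** In the three cases of Hsu (2016), the normalized estimator is a sum of independent terms whose envelopes satisfy a Lyapunov condition, plus a remainder that is $o_p(1)$. Lemma 3.1 applies. Condition (a) follows from the Lindeberg theorem for the signs, and (b) follows from tightness, in both cases on the whole sample space. If the same linear representation holds at sample sizes $m$ and $2m$, then $\bar\theta_n$ is first-order equivalent to the full-sample estimator.

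**Example 3.2** Consider a ratio of two sample means of bounded variables with a nonsingular limiting covariance matrix. Let both expectations be constant multiples of $m^{-1/2}$, as with a weak instrument. Lemma 3.1(iii) applies with $r_n=1$. The limit is not normal, so the check detects the failure by Remark 2.

**Example 3.3** For bounded i.i.d. data, $\hat\theta=(m-1)^{-1}\sum_{i<m}W_iW_{i+1}$ estimates $(EW)^2$. When $EW=0$ its influence function vanishes, but $\sqrt m\,\hat\theta$ has a nondegenerate limit unless $W=0$. Lemma 3.1(i) applies. The central limit theorem for 1-dependent sequences gives the joint normality in Remark 3. So the check passes, and (2.1) is valid although no linear representation in influence functions holds.

## 4 Nadaraya–Watson First Steps

Let $W$ contain a covariate $Z\in\mathbb R^{d_z}$ and a response $V$. On a half-sample $(W_1,\dots,W_m)$, define
$$\hat\mu_{-l}=\frac{\sum_{j\ne l}K((Z_j-Z_l)/h_n)V_j}{\sum_{j\ne l}K((Z_j-Z_l)/h_n)},\qquad \hat\theta(t)=\frac1m\sum_{l=1}^m\psi_n(W_l,\hat\mu_{-l},t),$$
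with $0/0=0$.

**Assumption 4.1** *Assume that, for positive constants $c$ and $C$,*

*(i) $|V|\le1$ and $c\,1(|z|\le c)\le K(z)\le1(|z|\le1)$;*

*(ii) $|\psi_n|\le C$, and $\psi_n$ is $C$-Lipschitz in its second argument.*

**Theorem 4.1** *Suppose that Assumptions 2.1(i) and 4.1 hold. Then Assumption 3.1 holds with $r_n=\sqrt m$, for every sequence of nonrandom bandwidths. Hence conditions (a) and (b) imply the conclusions of Theorem 3.1.*

**Remarks:**

1. The covariate need not have a density, the regression function need not be smooth, and $mh_n^{d_z}$ need not diverge.

2. The check is not redundant. With a uniform kernel, bounded covariates, a large bandwidth and $\psi_n=|\hat\mu_{-l}|$, the estimator is asymptotically the absolute value of a mean. It is not asymptotically normal when $V$ has mean zero and positive variance.

**Example 4.1** Let $V$ be a treatment indicator and $Y$ an outcome. The score $\psi_n=V\,1(Y\le t)/\max\{\hat\mu_{-l},c\}$ gives a trimmed kernel version of the inverse probability weighted distribution estimator in Donald and Hsu (2014). Theorem 4.1 continues to apply if the half-lines are replaced by any countable class of measurable sets.

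## 5 Conclusion

For a tight, nondegenerate estimator with no dominant observation, an asymptotically normal half-sample histogram cannot occur by accident. If it occurs with non-vanishing probability, the estimator is asymptotically normal. With stability, it also certifies an MB that needs no influence function, under drifting DGPs. A quantitative version, and a version for Efron's bootstrap, remain open.

## APPENDIX

We first state the published results that we use.

**(F1) Bonami's inequality** (O'Donnell, 2014, Chapter 9). A real polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $E|f|^4\le9^D(E|f|^2)^2$. By Minkowski's inequality, the same holds for complex and $\ell^2$-valued polynomials.

**(F2) Reverse hypercontractivity** (Borell, 1982; Mossel et al., 2006). Let $\eta$ be uniform on $\{-1,1\}^m$. Given $\eta$, let $\xi$ have independent sign entries with means $\tau\eta_i$, where $0<\tau<1$. Then
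$$P(\eta\in A,\xi\in B)\ge[P(\eta\in A)P(\xi\in B)]^{1/(1-\tau)}.$$

**(F3) Hoeffding decomposition** (Efron and Stein, 1981). A square-integrable function $R$ of independent variables is an orthogonal sum $\sum_kR_{(k)}$, where $R_{(k)}$ is a sum of functions of $k$ variables. Keep each variable with probability $\tau$, redraw it otherwise, and average. The result is $\mathsf S_\tau R=\sum_k\tau^kR_{(k)}$. Moreover, $\operatorname{Var}R\le\sum_iE\operatorname{Var}_iR=\sum_kk\,ER_{(k)}^2$, where $\operatorname{Var}_i$ is the variance over the $i$th variable.

**(F4) Characterizations** (Feller, 1971, for the first two). A characteristic function $\varphi$ satisfies $\varphi(s+t)\varphi(s-t)=\varphi(s)^2\varphi(t)\varphi(-t)$ for all $s,t$ if and only if its law is in $\mathcal N$ (Kac–Bernstein). Independent summands of a normal variable are normal (Cramér). An entire function with no zeros that is bounded by $Ce^{C|\zeta|^2}$ is the exponential of a polynomial of degree at most two (Hadamard).

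## A Proofs of the Main Results

### A.1 Functions on the discrete cube

Identify $f:\{-1,1\}^m\to\mathbb C$ with its multilinear polynomial $\sum_I\hat f(I)x^I$, where $x^I=\prod_{i\in I}x_i$. Products are taken pointwise on the cube and then extended multilinearly.

Let $\partial_If$ be the mixed partial derivative. At a vertex, $\partial_if$ is half the difference between the values with $x_i=1$ and $x_i=-1$. Let $\nabla^kf=(\partial_If)_{|I|=k}$, with Euclidean norm $|\nabla^kf|$. Let $Hf$ be the Hessian matrix, and let $\operatorname{Inf}_if=\sum_{I\ni i}|\hat f(I)|^2$.

Our functions depend on $n$ and on a random environment $\mathcal Y$. The vertices $\eta,\eta'$ are uniform and independent of each other and of $\mathcal Y$, and $E_\eta$ integrates over $\eta$ only. Functions are evaluated at $\eta$ unless stated otherwise. Parseval's identity gives
$$E_\eta|\nabla^kf|^2=\sum_I\binom{|I|}{k}|\hat f(I)|^2,\qquad\sum_kb^kE_\eta|\nabla^kf|^2=\sum_I(1+b)^{|I|}|\hat f(I)|^2.\tag{A.1}$$

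Call $f$ *regular* if $\max_i\operatorname{Inf}_if\xrightarrow{p}0$ and
$$\sup_nE\sum_I\lambda^{|I|}|\hat f(I)|^2<\infty\quad\text{for some }\lambda>1.\tag{A.2}$$

**Lemma A.1** *Let $f$ and $g$ be regular and fix $k$. Then*

*(i) $a_k(f):=\max_i\sum_{I\ni i,\,|I|\le k}|\partial_If|^2\xrightarrow{p}0$;*

*(ii) $\sum_{|I|=k}\big|\partial_I(fg)-\sum_{J\subset I}\partial_Jf\,\partial_{I\setminus J}g\big|^2\xrightarrow{p}0$.*

**Proof:** Write $f=f'+f''$, where $f'$ contains the terms of degree at most $D$. We have $Ea_k(f'')\le k\sum_{j\le k}E|\nabla^jf''|^2$. By (A.1) and (A.2), this tends to zero as $D\to\infty$, uniformly in $n$.

Let $b_i=\sum_{I\ni i,|I|\le k}|\partial_If'|^2$. By (F1), $E_\eta b_i^2\le9^D(2^D\operatorname{Inf}_if')^2$. Hence
$$E_\eta\max_ib_i^2\le36^DD\,E_\eta|f|^2\cdot\max_i\operatorname{Inf}_if\xrightarrow{p}0,$$
which proves (i).

At a vertex, $\partial_i(fg)=f\partial_ig+g\partial_if-2x_i\partial_if\partial_ig$. Iterating,
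$$\partial_I(fg)=\sum_{J\cup J'=I}(-2)^{|J\cap J'|}x^{J\cap J'}\partial_Jf\,\partial_{J'}g.$$
The error in (ii) consists of the terms in which $J$ and $J'$ share an index. Its squared norm is at most $C_ka_k(f)\sum_{j\le k}|\nabla^jg|^2=o_p(1)$. □

The next lemma says that a regular function cannot vanish on part of the cube without vanishing on all of it. For bounded degree, this follows from Carbery and Wright (2001) and Mossel, O'Donnell and Oleszkiewicz (2010). Their constants grow too fast with the degree to cover (A.2). Part (i) is a discrete form of the locality of gradients in Dirichlet spaces (Bouleau and Hirsch, 1991).

**Lemma A.2** *Let $f$ be regular, and let $A_n$ be events determined by $(\mathcal Y,\eta)$ with $f(\eta)1_{A_n}\xrightarrow{p}0$. Then*

*(i) $|\nabla^kf(\eta)|1_{A_n}\xrightarrow{p}0$ for every $k$;*

*(ii) $f(\eta')1_{A_n}\xrightarrow{p}0$.*

**Proof:** We prove (i) by induction. Suppose that it holds for $k$. Let $v=\nabla^kf$, and at each vertex let $w$ be the projection of $v$ on the Euclidean ball of radius $\delta$. Projection on a convex set gives $|\partial_iw|^2\le\operatorname{Re}\langle\partial_iw,\partial_iv\rangle$.

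Let $\mathcal L$ multiply the coefficient of $x^I$ by $|I|$. By Parseval's identity and (A.2),
$$E\sum_i|\partial_iw|^2\le\operatorname{Re}E\langle w,\mathcal Lv\rangle\le\delta\,(E|\mathcal Lv|^2)^{1/2}\le C_k\delta.$$
Suppose that $|v(\eta)|\le\delta/2$ and $a_{k+1}(f)\le\delta^2/16$. Then $w=v$ at $\eta$ and at all its neighbors, so $\sum_i|\partial_iw|^2=(k+1)|\nabla^{k+1}f|^2$ at $\eta$. By the induction hypothesis and Lemma A.1(i), these two conditions hold on $A_n$ outside an event of vanishing probability. Therefore
$$\limsup_nP\big(A_n,\ |\nabla^{k+1}f|>\epsilon\big)\le C_k\delta/\epsilon^2.$$
Letting $\delta\to0$ proves (i).

For (ii), choose $\tau\in(0,1)$ with $\tau^{-2}<\lambda$ and put $g(x)=f(x/\tau)$. Then $E_\eta|g|^2=O_p(1)$. With $\xi$ as in (F2), we have $f(\eta)=E[g(\xi)\mid\mathcal Y,\eta]$. Expanding $g$ about $\tau\eta$ gives
$$E\big[|g(\xi)|^2\mid\mathcal Y,\eta\big]=\sum_I(1-\tau^2)^{|I|}|\partial_Ig(\tau\eta)|^2=\sum_k(\tau^{-2}-1)^k|\nabla^kf(\eta)|^2.$$
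By (A.1) and (A.2), the tail of the last series is small in mean, uniformly in $n$. Part (i) therefore gives $g(\xi)1_{A_n}\xrightarrow{p}0$.

Let $p=P(A_n\mid\mathcal Y)$ and $q=P(|g(\eta)|>\epsilon\mid\mathcal Y)$. Applying (F2) given $\mathcal Y$ shows that $pq\xrightarrow{p}0$. Hence
$$p\,E_\eta|f|\le p\,E_\eta|g|\le\epsilon+p\,(q\,E_\eta|g|^2)^{1/2}=\epsilon+o_p(1).$$
Since $\epsilon$ is arbitrary, $pE_\eta|f|\xrightarrow{p}0$. The conditional Markov inequality gives (ii). □

**Lemma A.3** *Let $f_t$, $t\in\mathbb R$, be regular, with $f_0=1$ and $E\sum_I2^{|I|}|\hat f_t(I)|^2\le1$. Suppose that, for a constant $\sigma$ and all $s,t$, the function $f_sf_t-e^{\sigma^2st}f_{s+t}$ is regular and tends to zero in probability at $\eta$. Then, for each $t$,*
$$\big\|f_t\,Hf_t-\nabla f_t\nabla f_t^{\top}\big\|_{op}\xrightarrow{p}0.$$

**Proof:** Let $z$ be any real unit vector that depends measurably on $(\mathcal Y,\eta)$. For $\zeta\in\mathbb C$, put
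$$F_t(\zeta)=f_t(\eta+\zeta z)=\sum_kc_{t,k}\zeta^k,\qquad c_{t,k}=\sum_{|I|=k}z^I\partial_If_t(\eta).$$
Since $\sum_{|I|=k}(z^I)^2\le1/k!$, we have
$$\sum_kk!\,|c_{t,k}|^2\le N_t^2:=\sum_k|\nabla^kf_t|^2,\qquad EN_t^2\le1.\tag{A.3}$$

The coefficient of $\zeta^k$ in $F_sF_t$ is the sum of $z^Jz^{J'}\partial_Jf_s\,\partial_{J'}f_t$ over $|J|+|J'|=k$. By the Cauchy–Schwarz inequality, the pairs that share an index contribute at most
$$\big(a_k(f_s)a_k(f_t)\big)^{1/2}\sum_i\sum_{J\ni i}(z^J)^2\le e\big(a_k(f_s)a_k(f_t)\big)^{1/2}=o_p(1).$$
By Lemma A.1(ii), the disjoint pairs contribute $\sum_{|I|=k}z^I\partial_I(f_sf_t)+o_p(1)$. By Lemma A.2(i), applied on the whole space, this equals $e^{\sigma^2st}c_{s+t,k}+o_p(1)$.

Fix $t$, and take any subsequential limit in distribution of the tight array $(c_{jt,k},N_{jt})$, $j\in\mathbb Z$, $k\ge0$. By (A.3), it defines random entire functions $G_j$ with $|G_j(\zeta)|\le C_je^{|\zeta|^2/2}$, where each $C_j$ is finite almost surely. They satisfy $G_0=1$ and $G_jG_l=e^{\sigma^2jlt^2}G_{j+l}$.

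Since $G_1G_{-1}$ is a positive constant, $G_1$ has no zeros. So $G_1(\zeta)=\exp(a+b\zeta+c\zeta^2)$ by (F4). For each $j\ge1$, $G_1^j$ is a constant multiple of $G_j$, and the growth bound gives $j|c|\le1/2$. Thus $c=0$, and $G_1G_1''-(G_1')^2=0$.

Evaluating at $\zeta=0$ shows that $z^\top(f_tHf_t-\nabla f_t\nabla f_t^\top)z\xrightarrow{p}0$. The real and imaginary parts of this matrix are symmetric. Choose $z$ to attain the operator norm of each in turn. □

The next lemma is a second-order Poincaré argument of the kind developed by Chatterjee (2009) and, for signs, by Nourdin, Peccati and Reinert (2010). Define the seminorm
$$\nu(f)=E\|Hf\|_{op}+E\big(\max_i\operatorname{Inf}_if\big)^{1/2}.$$

**Lemma A.4** *Let $f$ be real and of degree at most a fixed $D$, with $Ef^2=O(1)$ and $\nu(f)\to0$. Then*
$$E_\eta e^{\mathrm if}-\exp\big(\mathrm i\hat f(\emptyset)-\tfrac12\operatorname{Var}_\eta f\big)\xrightarrow{p}0.$$

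**Proof:** We may take $\hat f(\emptyset)=0$. Let $h=\sum_{I\ne\emptyset}\hat f(I)x^I/|I|$ and $\Gamma=\sum_i\partial_ih\,\partial_if$, so that $E_\eta\Gamma=\operatorname{Var}_\eta f$.

By Vandermonde interpolation, $h$ is a fixed linear combination of $D+1$ functions $f(\tau_jx)$ with $0<\tau_j<1$. Jensen's inequality then gives $E\|Hh\|_{op}\to0$. The product rule yields
$$|\nabla\Gamma|\le\|Hh\|_{op}|\nabla f|+\|Hf\|_{op}|\nabla h|+2\|Hh\|_{op}\|Hf\|_{HS}=o_p(1).$$
Since $\nabla\Gamma$ has bounded degree, (F1) and the Paley–Zygmund inequality give $E_\eta|\nabla\Gamma|^2\xrightarrow{p}0$. By (A.1), $\operatorname{Var}_\eta\Gamma\xrightarrow{p}0$.

Let $\varphi(t)=E_\eta e^{\mathrm itf}$. Because $\mathcal Lh=f$, we have $\varphi'(t)=\mathrm iE_\eta\sum_i\partial_ih\,\partial_i(e^{\mathrm itf})$. Also $|\partial_i(e^{\mathrm itf})-\mathrm ite^{\mathrm itf}\partial_if|\le t^2(\partial_if)^2$. For $|t|\le1$, (F1) therefore gives
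$$|\varphi'(t)+t\varphi(t)\operatorname{Var}_\eta f|\le(\operatorname{Var}_\eta\Gamma)^{1/2}+3^D\sum_i(\operatorname{Inf}_if)^{3/2}=o_p(1).$$
Integrating this differential inequality over $[0,1]$ proves the lemma. □

### A.2 Half-sample histograms

Throughout this subsection, Assumptions 2.1(i) and 2.1(iii) hold. In Lemmas A.5 and A.6, $T_n$ may take values in $\mathbb R$ or in $\ell^\infty(\mathcal T)$.

We embed the data in a cube. Let $\mathcal Y$ consist of three independent draws $a_i,b_i,c_i$ from the law of $W_i^+$, independently for each $i$. For a vertex $x$, let $\mathcal D(x)$ be the data set whose $i$th pair is $(a_i,c_i)$ if $x_i=1$ and $(b_i,c_i)$ if $x_i=-1$. Then $\mathcal D(\eta)$ has the law of the data.

Fix $k$, let $g_n$ be functions of $k$ arguments that are bounded and Lipschitz uniformly in $n$, and put
$$\Psi_n=E_u\,g_n\big(T_n(U^1),\dots,T_n(U^k)\big),\tag{A.4}$$
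where $U^1,\dots,U^k$ are independent sign vectors.

**Lemma A.5** *The function $f(x)=\Psi_n(\mathcal D(x))$ is regular. If $k=1$, then for any $g_n$ with $E|g_n(T_n)|^2<\infty$,*
$$E\sum_I2^{|I|}|\hat f(I)|^2\le E|g_n(T_n)|^2.\tag{A.5}$$

**Proof:** Write $f=E_uG$, where $G$ is the integrand in (A.4) regarded as a function of $x$. It depends only on the coordinates in $J=\{i:U_i^l=1\text{ for some }l\}$. This set contains each index independently with probability $\pi=1-2^{-k}$. Hence
$$|\hat f(I)|^2=\big|E_u[1(I\subset J)\hat G(I)]\big|^2\le\pi^{|I|}E_u|\hat G(I)|^2.$$
Summing gives (A.2) with $\lambda=1/\pi$, and also (A.5).

Fix all pairs except the $i$th. Let $q_i(w)$ be the conditional law of the statistic when its $i$th argument is $w$. Changing $x_i$ changes the histogram from $(q_i(a_i)+q_i(c_i))/2$ to $(q_i(b_i)+q_i(c_i))/2$.

By (2.2), the bounded Lipschitz distances from $q_i(a_i)$ and $q_i(b_i)$ to $q_i(c_i)$ are at most twice the values of $\iota_n$ at the two data sets. The functional (A.4) is Lipschitz in the histogram for this distance. So $\max_i\operatorname{Inf}_if\le CE_\eta\,\iota_n(\mathcal D(\eta))^2$, which tends to zero in mean. □

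**Lemma A.6 (zero–one law)** *If $\Psi_n1_{A_n}\xrightarrow{p}0$ for events with $\liminf P(A_n)>0$, then $\Psi_n\xrightarrow{p}0$.*

**Proof:** Otherwise, along a subsequence, $|\Psi_n|$ converges in distribution to a law with mass $p\in(0,1)$ at zero. Choose $\epsilon_n\downarrow0$ so slowly that $B_n=\{|\Psi_n|\le\epsilon_n\}$ has probability tending to $p$.

By Lemmas A.5 and A.2(ii), $\Psi_n(\mathcal D(\eta'))\,1(\mathcal D(\eta)\in B_n)\xrightarrow{p}0$. Also $\limsup_nP(\epsilon_n<|\Psi_n|\le\epsilon)\to0$ as $\epsilon\to0$. Hence
$$P\big(\mathcal D(\eta)\in B_n,\ \mathcal D(\eta')\notin B_n\big)\to0.\tag{A.6}$$

Corresponding pairs in $\mathcal D(\eta)$ and $\mathcal D(\eta')$ coincide with probability $1/2$ and otherwise share one member. For a symmetric function $h$ of one pair, the covariance of its two values is
$$\tfrac12\operatorname{Var}h+\tfrac12\operatorname{Var}E[h\mid c_i]\in\big[0,\tfrac34\operatorname{Var}h\big].$$
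The transition operator for the whole data set is the tensor product of these self-adjoint operators on unordered pairs. So the same bound holds for $1_{B_n}$, which is symmetric within pairs. The probability in (A.6) is therefore at least $\frac14P(B_n)(1-P(B_n))$, a contradiction. □

The next proof uses the level-one inequality (O'Donnell, 2014) as a discrete substitute for the gradient bound of Bakry and Ledoux (1996).

**Lemma A.7** *If $T_n$ is real and $Q_n$ converges in distribution to a random law $Q=N(M,S)$, then $S$ is almost surely constant.*

**Proof:** Let $g(y)=\min\{1,(y-x)_+\}$, $p=E_ug(T_n(U))$ and $\beta_i=E_u[U_ig(T_n(U))]$. For $p>0$, Jensen's inequality gives
$$e^{|\beta|^2/p^2}\le p^{-1}E_u\big[g(T_n(U))e^{\beta\cdot U/p}\big]\le p^{-1}e^{|\beta|^2/(2p^2)}.$$
So $|\beta|^2\le2p^2\log(1/p)$. For $0<\epsilon\le1/2$, let $\chi(p)=\{\log(3/(p+\epsilon))\}^{1/2}$. Since $y^2\log(3/y)$ increases on $(0,3/2]$, we get $\chi'(p)^2|\beta|^2\le1/2$.

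Given all pairs except the $i$th, we can write $p=(A+A')/2$ and $\beta_i=(A-A')/2$, with $A,A'$ i.i.d. Let $E_i$ integrate over that pair. Then $E_i(p-E_ip)^2=E_i\beta_i^2$ and $E_i|p-E_ip|^3\le8E_i|\beta_i|^3$. Taylor expansion about $E_ip$ gives
$$\operatorname{Var}_i\chi(p)\le E_i[\chi'(p)^2\beta_i^2]+C_\epsilon E_i|\beta_i|^3.$$
Since $\sum_i|\beta_i|^3\le\iota_n$, (F3) yields $\operatorname{Var}\chi(p)\le1/2+o(1)$. In the limit, $\operatorname{Var}\chi(\int g\,dQ)\le1/2$ for all $x$ and $\epsilon$.

Take $\epsilon=e^{-Lx^2}$ and let $x\to\infty$. By the normal tail formula, $x^{-1}\chi(\int g\,dQ)$ converges boundedly to $\min\{L,1/(2S)\}^{1/2}$. This limit has variance zero for every $L>0$, so $S$ is constant. □

**Proposition A.1** *Let $T_n$ be real. Suppose that $Q_n$ converges in distribution to a random probability measure $Q$ with $P(Q\in\mathcal N)>0$. Then*

*(i) $Q=N(M,\sigma^2)$ almost surely, where $\sigma$ is constant and $M$ has a law in $\mathcal N$. Hence $T_n(\mathbf 1)\Rightarrow N(\mu,v)$ for some $\mu$ and $v$, and $\sigma^2\le v\le2\sigma^2$.*

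*(ii) If Assumption 2.2 holds, the conditional law of $\widehat\Phi_n^u$ converges weakly to $N(0,v/2)$ in probability.*

**Proof:** The conclusions are determined by the law of $Q$, so we may pass to further subsequences.

*Step 1: the histogram is normal with constant variance.* Let $\varphi_n(t)=E_ue^{\mathrm itT_n(U)}$. The quantity
$$\varphi_n(s+t)\varphi_n(s-t)-\varphi_n(s)^2\varphi_n(t)\varphi_n(-t)$$
has the form (A.4). Its limit law has an atom at zero, so it tends to zero on events of non-vanishing probability. By Lemma A.6, it tends to zero in probability. Using rational $s,t$ and (F4), we find that $Q\in\mathcal N$ almost surely. Lemma A.7 gives $Q=N(M,\sigma^2)$ with $\sigma$ constant.

*Step 2: second moments.* Let $T_\infty$ have law $EQ$, so that $T_n(\mathbf 1)\Rightarrow T_\infty$. Two independent sign vectors select the same member of a pair with probability $1/2$. So (F3) gives $\operatorname{Var}\varphi_n(t)\le\frac12\operatorname{Var}e^{\mathrm itT_n}$. In the limit,
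$$1-|Ee^{\mathrm itT_\infty}|^2\le2(1-e^{-\sigma^2t^2})\le2\sigma^2t^2.$$
Thus $\sigma^2\le\operatorname{Var}T_\infty\le2\sigma^2$.

Truncate $T_n$ at a level that diverges slowly enough for its second moment to converge to $ET_\infty^2$. This changes $T_n(U)$ with vanishing probability, so it affects neither the assumptions nor the conclusions. From now on, $T_n^2$ is uniformly integrable. In particular, $M_n=E_uT_n(U)$ converges in distribution to $M$.

*Step 3: the center has a negligible Hessian.* Let $f_t(x)$ and $\bar f(x)$ be the values of $\varphi_n(t)$ and $M_n$ at $\mathcal D(x)$. By Step 1 and Lemma A.5, Lemma A.3 applies. Since $|f_t|\xrightarrow{p}e^{-\sigma^2t^2/2}$,
$$\|Hf_t\|_{op}\le e^{\sigma^2t^2/2}|\nabla f_t|^2+o_p(1).$$
By (A.1) and (A.5), $E|\nabla f_t|^2\le t^2ET_n^2$, and $\|Hf_t\|_{op}$ is bounded in $L^2$. Together with the regularity of $f_t$, this gives $\limsup_n\nu(f_t)\le Ct^2$ for $|t|\le1$.

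Again by (A.1) and (A.5),
$$\nu\Big(\bar f-\frac{f_t-1}{\mathrm it}\Big)\le2\Big(E\Big|T_n-\frac{e^{\mathrm itT_n}-1}{\mathrm it}\Big|^2\Big)^{1/2}.$$
By uniform integrability, the right side tends to zero as $t\to0$, uniformly in $n$. Hence $\nu(\bar f)\to0$.

*Step 4: so does each Hoeffding component.* For a function $R$ of $m$ observations, write $R(u)=R(W^u)$. This is a function on the cube whose environment is the data, so $\nu(R)$ is defined. Bounding the operator norm by the Hilbert–Schmidt norm, and the maximum by the sum, gives
$$\nu(R)\le2\Big(\sum_kk^2ER_{(k)}^2\Big)^{1/2}.\tag{A.7}$$

Also $\nu(\mathsf S_\tau R)\le\nu(R)$. Indeed, $(\mathsf S_\tau R)(u)$ is obtained by redrawing a random set of pairs and averaging over that set, the new pairs and their signs. Averaging over some signs does not increase any $\operatorname{Inf}_i$, and it replaces the Hessian by an average of principal submatrices. Jensen's inequality handles the remaining averages.

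Write $T=T_n$. Integrating $\bar f(x)$ over the $c_i$ gives $(\mathsf S_{1/2}T)(x)$ for the data set with pairs $(a_i,b_i)$. So $\nu(\mathsf S_{1/2}T)\to0$ by Step 3, and hence $\nu(\mathsf S_\tau T)\to0$ for $0<\tau\le1/2$. By (A.7),
$$\nu(T_{(k)})\le\tau^{-k}\nu(\mathsf S_\tau T)+\sum_{j<k}\tau^{j-k}\nu(T_{(j)})+C_k\tau.$$
Let $n\to\infty$ and then $\tau\to0$. Induction gives $\nu(T_{(k)})\to0$ for every $k$.

*Step 5: finite Hoeffding sums are normal.* Fix $D$ and let $R=\sum_{k\le D}T_{(k)}$. Then $R(u)$ has degree at most $D$ and $\nu(R)\to0$. Apply Lemma A.4 to $sR(u)+tR(-u)$ for all $s,t$. Along a subsequence, $(R(U),R(-U))$ converges to a pair $(\xi,\xi')$ that is conditionally bivariate normal, with common mean $M_D$, common variance $S$ and covariance $\gamma$. A priori all three are random.

The statistic $R$ satisfies Assumption 2.1(iii), because $|E_u[U_ig(R(U))]|\le(\operatorname{Inf}_iR)^{1/2}$ for $g\in BL_1$. By Lemma A.7, $S$ is constant. Moreover $\xi$ and $\xi'$ are i.i.d., because $W^U$ and $W^{-U}$ are.

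Conditionally, $\xi-\xi'$ is $N(0,2(S-\gamma))$, and $|\gamma|\le S$. So $\xi$ is integrable, and Jensen's inequality gives $Ee^{s(\xi-E\xi)}\le e^{2Ss^2}$ for real $s$. Thus $\Lambda(\zeta)=Ee^{\zeta\xi}$ is entire and satisfies the growth bound in (F4). It has no zeros, since
$$|\Lambda(\zeta)|^2=Ee^{\zeta\xi+\bar\zeta\xi'}=E\exp\big(2M_D\operatorname{Re}\zeta+S\operatorname{Re}\zeta^2+\gamma|\zeta|^2\big)>0.$$
By (F4), $\xi$ is normal. Call its variance $v_D$.

Since $\xi$ is $M_D$ plus an independent $N(0,S)$ variable, $M_D$ is normal. Since $\xi-\xi'$ is normal, its conditional variance is constant and equal to $2v_D$. So the conditional law of $(R(U)-R(-U))/2$ converges in probability to $N(0,v_D/2)$.

*Step 6: removing the truncation.* Take a diagonal subsequence along which Step 5 holds for all $D$. By (F3),
$$E\big(M_n-E_uR(U)\big)^2\le2^{-D}ET_n^2.$$
So the law of $M$ is a limit of normal laws, which proves (i).

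For (ii), (F3) gives
$$E\big(T_n(\mathbf 1)-T_n(U^{[s]})\big)^2=2\sum_k\big(1-(1-s)^k\big)ET_{(k)}^2.$$
Take $s=1/D$. Assumption 2.2 and uniform integrability imply that $\limsup_nE(T_n-R)^2\to0$ as $D\to\infty$. Hence $v_D\to v$, and (ii) follows from the last sentence of Step 5. □

### A.3 Proofs of the results in the text

**Proof of Theorem 2.1:** The mean measure of $Q_n$ is the law of $T_n(\mathbf 1)$, which is tight. So every subsequence has a further subsequence along which $Q_n$ converges in distribution to some $Q$. The set $\mathcal N$ is weakly closed, and the Lévy distance from $Q_n$ to $\mathcal N$ is at most $\kappa_n$. Thus (2.3) gives $P(Q\in\mathcal N)>0$, and Proposition A.1 applies.

Assumption 2.1(ii) gives $v>0$, and hence $\sigma>0$. Centering at the median gives $\mu=0$. Weak convergence to a continuous law implies uniform convergence of distribution functions, so (i) holds along the subsequence.

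Let $s_n$ be the interquartile range of $T_n(\mathbf 1)$ divided by that of $N(0,1)$. Then $s_n^2\to v$. Since $T_n(\mathbf 1)$ and $T_n(-\mathbf 1)$ are i.i.d., $\widehat\Phi_n\Rightarrow N(0,v/2)$. This gives (ii), and Proposition A.1(ii) gives (iii). The initial subsequence was arbitrary, so the conclusions hold along the full sequence. □

**Proof of Corollary 2.1:** Take a subsequence along which the probability converges to its upper limit. If this limit is positive, (2.3) holds along the subsequence. Parts (ii) and (iii) of Theorem 2.1 then give $P(|\bar\theta_n-\theta_n|>\hat c_n)\to\alpha$ along it. □

**Proof of Theorem 3.1:** Pass to a subsequence along which all finite-dimensional laws of $T_n(\mathbf 1)$ converge. By (a), Proposition A.1 applies to every finite linear combination of coordinates, along further subsequences. The Cramér–Wold device shows that the finite-dimensional limits of $\widehat\Phi_n$ are mean zero Gaussian, and that they are also the conditional limits of $\widehat\Phi_n^u$.

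Fix $\delta_n\downarrow0$. By (b) and Lemma A.6 with $k=2$, $\omega(T_n(U)-T_n(U'),\delta_n)\xrightarrow{p}0$. The pair $(U',-U)$ has the same law as $(U,U')$, so the triangle inequality gives $\omega(\widehat\Phi^u_n,\delta_n)\xrightarrow{p}0$.

Hence $\widehat\Phi^u_n$ converges unconditionally to a tight Gaussian process $\Phi$ (VW, Theorems 1.5.4 and 1.5.7). Approximation on finite nets, together with conditional convergence of the finite-dimensional laws, gives $\widehat\Phi^u_n\overset{p}{\Rightarrow}\Phi$.

It remains to prove equicontinuity of $X_n=T_n(\mathbf 1)$. The process $2\widehat\Phi^u_n$ has the law of the difference of two independent copies of $X_n$. This has two consequences.

First, for any sequence $t_n$, the weak symmetrization inequality shows that $X_n(t_n)$ is tight. Its limit laws are normal by Cramér's theorem. They have median zero and hence mean zero.

Second, by Fubini's theorem there are nonrandom functions $y_n$ with $\omega(X_n-y_n,\delta_n)\xrightarrow{p}0$. If $\rho(t_n,t_n')\le\delta_n$, then
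$$X_n(t_n)-X_n(t_n')-\big(y_n(t_n)-y_n(t_n')\big)\xrightarrow{p}0.$$
Two mean zero variables that differ by a constant are equal, so $y_n(t_n)-y_n(t_n')\to0$. Thus $\omega(y_n,\delta_n)\to0$, and $\omega(X_n,\delta_n)\xrightarrow{p}0$. It follows that $\widehat\Phi_n\Rightarrow\Phi$. □

**Proof of Lemma 3.1:** For each $t$, (F3) gives
$$\operatorname{Var}T_n(\mathbf 1)(t)\le\tfrac12\sum_iE\|\Delta_i\|^2,\qquad E\big|T_n(\mathbf 1)(t)-T_n(U^{[s]})(t)\big|^2\le s\sum_iE\|\Delta_i\|^2.$$
Jensen's inequality gives $E\iota_n^{2+\delta}\le\sum_iE\|\Delta_i\|^{2+\delta}$. This proves (i).

Replacing $T_n$ by $T_n'$ changes $\iota_n$ by at most $E_u\min\{2,\|T_n(U)-T_n'(U)\|\}$. It changes the expectation in Assumption 2.2 by at most $2E\min\{1,\|T_n-T_n'\|\}$. This proves (ii).

The assumption is preserved by bounded Lipschitz maps. Such maps approximate $\psi$ in probability under the law of $\xi$. The continuous mapping theorem and the two bounds just given then prove (iii). □

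**Proof of Theorem 4.1:** Let $w_{li}$ be the weight of observation $i$ in $\hat\mu_{-l}$. Deleting that observation changes $\hat\mu_{-l}$ by at most $2w_{li}$.

Partition the ball of radius $h_n$ about $Z_i$ into $N$ cells of diameter at most $ch_n$, where $N$ depends only on $c$ and $d_z$. If a cell contains $k\ge2$ of the other observations, each has $w_{li}\le1/(c(k-1))$. So each cell contributes at most $2/c$ to $\sum_lw_{li}$, and $\sum_lw_{li}\le2N/c$.

Replacing observation $i$ therefore changes $m\hat\theta(t)$ by at most $2C+8CN/c$, uniformly in $t$. Hence $\|\Delta_i\|\le C'/\sqrt m$, and Lemma 3.1(i) applies. □
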